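# Spectral gaps and the finite precision error of the single-pass Nyström approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite precision error of the single-pass Nyström approximation of a positive semidefinite matrix $A\in\mathbb R^{n\times n}$ has been observed to peak when the rank $k$ meets a gap in the spectrum. We prove that this must happen, and find the height and width of the peaks. The error is governed by the weighted pseudoinverse $A\Omega(\Omega^TA\Omega)^{-1}$ of the sketching matrix. We show that a perfect gap is exactly the worst case: for a Gaussian or random orthonormal $\Omega$, its singular values are jointly stochastically largest when $A$ has rank $k$.

For a given spectrum, we determine these singular values up to constant factors in terms of one number $d$, a smoothed count of the eigenvalues around the cut. The $j$th singular value of the finite precision error then has order $\nu nk/(j+d)^2$, where $\nu$ is a small stabilising shift. This gives a threshold for the shift, and hence for the precision, that is both sufficient and necessary for the exact approximation error to dominate. The two-sided statements hold when $j+d$ is at most a constant fraction of $k$.

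## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\Omega\in\mathbb R^{n\times k}$ be a sketching matrix. The Nyström approximation
$$A_N=(A\Omega)(\Omega^TA\Omega)^\dagger(A\Omega)^T$$
uses $A$ only through $Y=A\Omega$. Its standard implementation [13, 20] adds a small shift $\nu I$ to $A$ and removes it at the end. Carson and Daužickaitė [4] analysed this implementation with $Y$ computed in a low precision $u_p$. They split the error of the computed approximation $\widehat A_N$ into the exact approximation error $E=A-A_N$ and the finite precision error $\mathcal E=A_N-\widehat A_N$.

Their analysis passes through the weighted pseudoinverse $X_A^\dagger=AX(X^TAX)^\dagger$ of a matrix $X\in\mathbb R^{n\times k}$, for which they prove
$$\|X_A^\dagger\|_2\le\kappa_2(A_k)^{1/2}\,\|(W_1^TX)^{-1}\|_2. \tag{1.1}$$
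Here $A_k$ is the best rank-$k$ approximation of $A$, and $W_1$ holds $k$ leading eigenvectors. They also propose the heuristic
$$u_p\ll n^{-1/2}\lambda_k/\lambda_1 \tag{1.2}$$
for deciding when $\mathcal E$ can be ignored; see also [3].

In the experiments of [4], the finite precision error rises when $k$ is close to a spectral gap, and the authors attribute this to the weighted pseudoinverse. The bound (1.1) cannot show such an effect, because it does not involve $\lambda_{k+1},\dots,\lambda_n$. We therefore ask whether a gap really is the worst case, and which feature of the spectrum sets the size of the error.

Earlier bounds on weighted pseudoinverses are one-sided. Those of Stewart [18] and Forsgren [9] hold for all diagonal weights, but can be arbitrarily large. Nakatsukasa [16] treats the analogous matrix formed with two independent sketches. Bucci, Nakatsukasa and Park [2] obtain the bound $\sqrt{nk}$ for columns of locally maximal volume. Worst-case spectra for the *exact* error were found by Witten and Candès [23] and by Epperly and Webber [8]. That error is monotone in the eigenvalues, and $X_A^\dagger$ is not. Wang and Townsend [21] give the distribution of the largest angle between $\operatorname{range}(A\Omega)$ and $\operatorname{range}(W_1)$, whereas our problem concerns the angles between $\operatorname{range}(A\Omega)$ and $\operatorname{range}(\Omega)$.

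The answer involves the following quantities. For $\operatorname{rank}A>k$, define $\rho>0$ and $d$ by
$$p_i=\frac{\lambda_i}{\lambda_i+\rho},\qquad \sum_ip_i=k,\qquad d=\sum_ip_i(1-p_i). \tag{1.3}$$
Thus $d$ is a smoothed count of the eigenvalues near the level $\rho$. It satisfies $0<d<k$, and it is small at a large gap.

These quantities are familiar from sketching [12] and regression. For Gaussian $G$, the number $\|G_A^\dagger\|_F^2$ is the variance term of minimum-norm interpolation with covariance $A$. It is bounded in [1] under an effective rank condition, and approximated by $(k-d)/d$ in [5, 11]. Those results concern a trace, need assumptions on the spectrum or the dimensions, and do not give individual singular values.

We make three contributions.

- Theorem 2.1 identifies the worst spectrum exactly, for all singular values at once.
- Theorem 2.3 shows that $\sigma_j(G_A^\dagger)$ has order $\sqrt k/(j+d)$ when $j+d\le ck$, with no further assumption on the spectrum.
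- Theorem 3.2 and Corollary 3.3 give matching upper and lower bounds for $\mathcal E$. They show that $E$ dominates $\mathcal E$ precisely when $\nu\ll\rho d/n$.

Section 2 treats the weighted pseudoinverse and Section 3 the computed approximation. Section 4 works out examples and Section 5 concludes. A moment estimate is proved in Appendix A.

## 2. Weighted pseudoinverse

Singular values are listed in decreasing order. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on a failure probability $\delta\in(0,1)$. Their values may change from line to line. A Gaussian matrix has independent standard normal entries. For a random variable $\xi\ge0$ and $q>0$, we write $[\xi]_q=(\mathbb E\,\xi^q)^{1/q}$.

### 2.1. Preliminary results

The formula for the moments of a chi-squared variable gives
$$[\chi^2_s]_q\le C(s+q),\qquad [\chi_1^2]_q\ge c(1+q),\qquad [1/\chi^2_s]_q\le C/s\ \text{ for } q\le s/4. \tag{2.1}$$
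For a fixed positive semidefinite $S$ and a Gaussian vector $g$,
$$c\max\{\operatorname{tr}S,\,(1+q)\|S\|_2\}\le[g^TSg]_q\le C\big(\operatorname{tr}S+(1+q)\|S\|_2\big). \tag{2.2}$$
The upper bound follows from Bernstein's inequality. For the lower bound, diagonalise $S$. Keeping only the largest term gives the norm. Jensen's inequality gives the trace, applied to the expectation if $q\ge1$ and to the weighted sum if $q<1$.

Now let $S$ be a random $k\times k$ positive semidefinite matrix whose law is invariant under orthogonal conjugation, and let $g$ be independent of it. Then $[g^TSg]_q=[\chi_k^2]_q[S_{kk}]_q$, so
$$\big[\|S\|_2\big]_q\le\frac{Ck}{1+q}\,[S_{kk}]_q\qquad(0<q\le k). \tag{2.3}$$
This is a moment version of a device of Sankar, Spielman and Teng [17].

We also use three published facts. If $X$ is an $s\times h$ Gaussian matrix with $s\ge h$ and $a$ is a unit vector, then [15, Section 3.2]
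$$a^T(X^TX)^{-1}a\sim1/\chi^2_{s-h+1}. \tag{2.4}$$
If $G_0$ is a $k\times k$ Gaussian matrix, then Edelman's bound [7] (see also [17]) is
$$\mathbb P\big(\|G_0^{-1}\|_2> t\sqrt k\big)\le1/t. \tag{2.5}$$
Szarek's estimate [19], in the form given in [22, Corollary 1.11], provides absolute constants $c_1,c_2>0$ such that
$$\mathbb P\big(c_1\sqrt k/j\le\sigma_j(G_0^{-1})\le c_2\sqrt k/j\big)\ge1-Ce^{-cj}\qquad(1\le j\le k). \tag{2.6}$$

Finally, suppose that $[\Omega\ \ \Omega_\perp]$ is orthogonal and that $B=\Omega^TA\Omega$ is invertible. Then
$$\Omega_A^\dagger=\Omega+\Omega_\perp Z,\qquad Z=\Omega_\perp^TA\Omega B^{-1},\qquad \sigma_j(\Omega_A^\dagger)^2=1+\sigma_j(Z)^2. \tag{2.7}$$
The singular values of $\Omega_A^\dagger$ are the secants of the principal angles between $\operatorname{range}(\Omega)$ and $\operatorname{range}(A\Omega)$.

### 2.2. The worst-case spectrum

Call a random $X\in\mathbb R^{n\times k}$ *invariant* if it has rank $k$ almost surely and its law is unchanged by orthogonal transformations from either side. Gaussian matrices and uniformly random orthonormal matrices are invariant.

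For random matrices with $k$ columns, write $X\le_{\rm st}X'$ if $\mathbb Ef(\sigma(X))\le\mathbb Ef(\sigma(X'))$ for every bounded continuous $f:\mathbb R^k\to\mathbb R$ that is nondecreasing in each argument. Here $\sigma(X)$ is the vector of singular values. The relation implies the same inequality for the probability of any open increasing event.

**Theorem 2.1.** *Let $A$ be positive semidefinite with $\operatorname{rank}A\ge k$, and let $X$ be invariant. Then*
$$X_A^\dagger\le_{\rm st}(W_1^TX)^{-1},$$
*and the two sides have the same singular values when $\operatorname{rank}A=k$.*

In distribution, the factor $\kappa_2(A_k)^{1/2}$ in (1.1) can thus be replaced by exactly $1$. Geometrically, a random subspace makes stochastically smaller angles with its image under $A$ than with an independent subspace. In regression, no covariance makes the variance stochastically larger than it is at the interpolation threshold.

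No such inequality holds for individual realisations. Let $X$ have rows $(1,0)$, $(0,1)$, $(t,1)$, and let $A=\operatorname{diag}(L,2,1)$. Then $W_1^TX=I$, while the second column of $X_A^\dagger$ tends to $(-t,2,1)^T/3$ as $L\to\infty$.

*Proof.* We alternate two operations. Subtracting a shift can only increase the singular values, and a zero eigenvalue lets us delete a row.

If $\operatorname{rank}A=k$, then $X_A^\dagger=W_1(X^TW_1)^{-1}$, which gives the last claim. For the inequality, invariance lets us take $A$ diagonal. Since $X^TAX$ is almost surely invertible, continuity lets us assume $\lambda_1>\dots>\lambda_n>0$. We use induction on $n$. For $n=k$ we have $X_A^\dagger=X^{-T}$, so let $n>k$.

*Part 1. Subtracting a shift.* Put $A'=A-\lambda_nI$, and write $X=\Omega T$ with $T=(X^TX)^{1/2}$. By invariance, $\Omega$ is uniformly distributed and independent of $T$, and $O^TTO\sim T$ for every orthogonal $O$.

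Replacing $A$ by $A'$ leaves $\Omega_\perp^TA\Omega$ unchanged. It replaces $B$ by $B-\lambda_nI$, which is almost surely positive definite. Hence the matrices in (2.7) satisfy
$$ZZ^T=(\Omega_\perp^TA\Omega)B^{-2}(\Omega_\perp^TA\Omega)^T\preceq(\Omega_\perp^TA\Omega)(B-\lambda_nI)^{-2}(\Omega_\perp^TA\Omega)^T=Z'Z'^T.$$
So the diagonal matrices $\Sigma$ and $\Sigma'$ of singular values of $\Omega_A^\dagger$ and $\Omega_{A'}^\dagger$ satisfy $\Sigma\le\Sigma'$ entrywise.

We have $X_A^\dagger=\Omega_A^\dagger T^{-1}$. Given $\Omega$, the right singular vectors of $\Omega_A^\dagger$ can be absorbed into $T$ without changing its law. Thus $\sigma(X_A^\dagger)\sim\sigma(\Sigma T^{-1})$, and likewise $\sigma(X_{A'}^\dagger)\sim\sigma(\Sigma'T^{-1})$. Since $\sigma_j(\Sigma T^{-1})\le\sigma_j(\Sigma'T^{-1})$ for every $j$, we obtain $X_A^\dagger\le_{\rm st}X_{A'}^\dagger$.

*Part 2. Deleting a row.* Write $A'=\operatorname{diag}(\widetilde A,0)$, and let $\widetilde X$ consist of the first $n-1$ rows of $X$. Then $X_{A'}^\dagger$ is $\widetilde X_{\widetilde A}^\dagger$ with a zero row appended. The matrix $\widetilde X$ is invariant, and $\widetilde A$ has distinct positive eigenvalues. By induction, $\widetilde X_{\widetilde A}^\dagger$ is dominated by the inverse of the first $k$ rows of $X$. ∎

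### 2.3. Bounds for a given spectrum

From now on $\operatorname{rank}A>k$. Let $g_1,g_2,\dots$ be independent Gaussian vectors in $\mathbb R^n$, and put $G^{(\ell)}=[g_1,\dots,g_\ell]$ and $G=G^{(k)}$. Let $E_\ell$ be the exact Nyström error for the sketch $G^{(\ell)}$. The $\ell$th Cholesky pivot of the core matrix is
$$\xi_\ell=g_\ell^TE_{\ell-1}g_\ell=\min_y\big\|A^{1/2}(g_\ell-G^{(\ell-1)}y)\big\|_2^2. \tag{2.8}$$
When $\ell\le\operatorname{rank}A$, its reciprocal is the last diagonal entry of $(G^{(\ell)T}AG^{(\ell)})^{-1}$. The next lemma, proved in Appendix A, controls positive and negative moments of order proportional to $1+d$.

**Lemma 2.2.** *Let $q=(1+d)/12$ and $\zeta=\rho kd/(1+d)$. Then:*

1. $[1/\xi_\ell]_q\le C/\zeta$ *for $\ell=k$ and $\ell=k+1$;*
2. $[\xi_{k+1}]_q\le C\zeta$, *and* $[\xi_k]_q\le C\zeta$ *if $d\ge1$;*
3. $\mathbb E\,\xi_{k+J+1}\le42\rho kd/J$ *for integers $2\le J\le k$.*

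**Theorem 2.3.** *For all $t\ge1$,*
$$\mathbb P\Big(\|G_A^\dagger\|_2>\frac{Ct\sqrt k}{1+d}\Big)\le t^{-\max\{1,\,(1+d)/12\}}. \tag{2.9}$$
*Moreover, with probability at least $1-\delta$, we have $\lambda_{\min}(G^TAG)\ge c_\delta\rho d$ and*
$$\sigma_j(G_A^\dagger)\le C_\delta\frac{\sqrt k}{j+d}\quad\text{for all }j\le k, \tag{2.10}$$
$$\sigma_j(G_A^\dagger)\ge c_\delta\frac{\sqrt k}{j+d}\quad\text{for all }j\text{ with }j+d\le c_\delta k. \tag{2.11}$$

In view of (2.6), the singular values behave like those of the inverse of a square Gaussian matrix with the largest $d$ discarded. Some restriction in (2.11) is needed. For $A=I$ and $n\gg k$, we have $d\approx k$ and singular values near $n^{-1/2}$.

*Proof.* Write $M=G_A^\dagger$. We bound $\|M\|_2$ through high moments of one column, and the remaining singular values through Theorem 2.1. For the lower bound we show that a block of $M$ is close to an inverse Gaussian matrix, apart from a term of low rank.

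*Part 1. The largest singular value.* For $d\le11$, (2.9) follows from Theorem 2.1 and (2.5). Let $d>11$.

The vector $E_{k-1}g_k$ lies in $\operatorname{range}(AG)$ and satisfies $G^TE_{k-1}g_k=\xi_ke_k$. Hence $Me_k=E_{k-1}g_k/\xi_k$, and
$$\|Me_k\|_2^2=\frac{g_k^TE_{k-1}^2g_k}{\xi_k^2}\le\frac{\|E_{k-1}\|_2}{\xi_k}.$$
Applying (2.2) conditionally on $E_{k-1}$, and then Lemma 2.2, gives $[\|E_{k-1}\|_2]_q\le C\zeta/(1+q)$. The Cauchy–Schwarz inequality and Lemma 2.2 now give $[\|Me_k\|_2^2]_{q/2}\le C/(1+d)$.

The law of $M^TM$ is invariant under orthogonal conjugation. So (2.3) yields $[\|M\|_2^2]_{q/2}\le Ck/(1+d)^2$, and Markov's inequality proves (2.9).

For every value of $d$, (2.3) and Lemma 2.2 also give
$$\big[\|(G^TAG)^{-1}\|_2\big]_q\le\frac{Ck}{(1+q)\zeta}\le\frac C{\rho d}.$$
Since $q\ge1/12$, Markov's inequality gives the bound on $\lambda_{\min}(G^TAG)$.

*Part 2. The remaining upper bounds.* Choose $j_0=j_0(\delta)$ so that the failure probabilities in (2.6), summed over $j\ge j_0$, are at most $\delta/4$. By Theorem 2.1, with probability at least $1-\delta/4$ we have $\sigma_j(M)\le c_2\sqrt k/j$ for all $j\ge j_0$. Combining this with $\sigma_j(M)\le\|M\|_2$ and (2.9) gives (2.10).

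*Part 3. The lower bounds.* Take $A$ diagonal and scale it so that $\rho=1$. Let $r$ be the number of eigenvalues that are at least $1$. Since $\min\{p,1-p\}\le2p(1-p)$,
$$|k-r|=\Big|\sum_{i>r}p_i-\sum_{i\le r}(1-p_i)\Big|\le2d.$$
Define $A'=\operatorname{diag}(D_1^{-1},D_2)$ by replacing $\lambda_i$ with $\max\{\lambda_i,1\}$ for $i\le k$, and with $\min\{\lambda_i,1\}$ for $i>k$. At most $2d$ entries change. As $\min\{\lambda_i,1/\lambda_i\}\le4p_i(1-p_i)$, both $\operatorname{tr}D_1$ and $\operatorname{tr}D_2$ are at most $6d$. With $M'=G_{A'}^\dagger$, the identity
$$M-M'=(I-M'G^T)(A-A')G(G^TAG)^{-1}$$
shows that $\operatorname{rank}(M-M')\le2d$.

Split $G$ into its first $k$ rows $G_1$ and its remaining rows $G_2$. Put $V=D_2^{1/2}G_2G_1^{-1}$, so that $G^TA'G=G_1^T(D_1^{-1}+V^TV)G_1$. By the Woodbury identity, the first $k$ rows of $M'$ are
$$(I+V^TVD_1)^{-1}G_1^{-T}=G_1^{-T}-Q,\qquad Q=V^T\Phi\,(G_1^{-1}D_1^{1/2})^T,$$
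where $\Phi=(I+VD_1V^T)^{-1}VD_1^{1/2}$ has norm at most $1/2$.

Fix an integer $J$ with $\max\{2,2d\}\le J\le k/5$. Let $S$ be the remainder after subtracting from $G_1^{-1}$ its best rank-$J$ approximation. By interlacing, $\|S\|_F$ is at most the Frobenius norm of the pseudoinverse of the first $k-J$ columns of $G_1$. So (2.4) gives
$$\mathbb E\|S\|_F^2\le\frac{k-J}{J-1}\le\frac{2k}J.$$
The matrix $S$ is independent of $G_2$, and its law is invariant under orthogonal transformations from the right. Therefore
$$\mathbb E\|D_2^{1/2}G_2S\|_F^2\le\frac{12dk}J,\qquad\mathbb E\|SD_1^{1/2}\|_F^2\le\frac{12d}J.$$
Now $Q$ differs from $(D_2^{1/2}G_2S)^T\Phi\,(SD_1^{1/2})^T$ by a matrix of rank at most $2J$. By Cauchy–Schwarz, this product has expected trace norm at most $6d\sqrt k/J$. Hence
$$\mathbb E\,\sigma_{3J+1}(Q)\le6d\sqrt k/J^2.$$

Weyl's inequalities give
$$\sigma_J(M)\ge\sigma_{2J}(M')\ge\sigma_{5J}(G_1^{-1})-\sigma_{3J+1}(Q).$$
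By (2.6) and Markov's inequality, the right-hand side is at least $c_1\sqrt k/(10J)$, except with probability $Ce^{-cJ}+Cd/J$.

Apply this to all $J=2^i\lceil K(1+d)\rceil\le k/5$ with $i\ge0$. If $K=K(\delta)\geq 2$ is large enough, the failure probabilities sum to at most $\delta/4$. Whenever $j+d\le k/(10K)$, one of these values satisfies $j\le J\le2K(j+d)$. Since $\sigma_j(M)\ge\sigma_J(M)$, this proves (2.11). ∎

## 3. Nyström approximation

### 3.1. Finite precision analysis

The algorithm analysed in [4] has the following steps.

1. Compute $Y=A\Omega$ in precision $u_p$, and form $Y_\nu=Y+\nu\Omega$.
2. Compute the Cholesky factor $R$ of the symmetric part of $\Omega^TY_\nu$.
3. Solve $FR=Y_\nu$, and compute the thin SVD $F=U\Sigma V^T$.
4. Return $U\max(0,\Sigma^2-\nu I)U^T$.

Hats denote computed quantities. As in [4], we collect the rounding errors in
$$\Delta_1=\widehat F\widehat R-(A+\nu I)\Omega,\qquad\Delta_2=\widehat R^T\widehat R-\Omega^T(A+\nu I)\Omega.$$
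We make three assumptions.

- **(A1)** $\Omega$ is a uniformly random orthonormal matrix, $n\ge4k$ and $\operatorname{rank}A>k$.
- **(A2)** The SVD and the removal of the shift are exact.
- **(A3)** The shift $\nu>0$ covers the rounding errors, in that $\|\Delta_1\|_2\le\nu/2$ and $\|\Delta_2\|_2\le\nu/2$.

The condition on $\Delta_2$ is, up to the factor two, what the shift is chosen to ensure in [4]. If only the product is inexact, so that $\widehat Y=Y+\Delta$, then (A3) holds whenever $\nu\ge2\|\Delta\|_2$. In particular, it holds for the usual shift $\nu=2u_p\|Y\|_F$ when $Y$ is accumulated exactly and rounded once, without underflow or overflow.

The errors $\Delta_1$ and $\Delta_2$ may depend on $\Omega$ in any way. As in [4], $\mathcal E$ includes the effect of the shift. The next lemma is deterministic, and its lower bound shows that rounding errors obeying (A3) cannot cancel that effect.

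**Lemma 3.1.** *Let $\Omega$ be orthonormal, let $\beta=\lambda_{\min}(\Omega^TA\Omega)>0$, and put $M=\Omega_A^\dagger$. Assume (A2) and (A3). Then for $j\le k$,*
$$\sigma_j(\mathcal E)\le29\,\nu\,\sigma_j(M)^2,$$
$$\sigma_j(\mathcal E)\ge\tfrac1{12}\min\{\nu,\beta\}\,\sigma_j(M)^2\quad\text{if }\sigma_j(M)\ge2.$$
*Also, $\sigma_{k+1}(\mathcal E)\le9\nu/2$ and $\operatorname{rank}\mathcal E\le2k$.*

*Proof.* Put $B=\Omega^TA\Omega$, $H=\nu I+\Delta_2$, $K=\nu\Omega+\Delta_1$ and $\Gamma=U\min(\Sigma^2,\nu I)U^T$. Then
$$A_N=MBM^T,\qquad\widehat A_N=(MB+K)(B+H)^{-1}(MB+K)^T-\Gamma.$$
Both matrices have rank at most $k$.

The matrix $P=(B^{-1}+H^{-1})^{-1}$ satisfies
$$P=B-B(B+H)^{-1}B,\qquad B(B+H)^{-1}=PH^{-1},\qquad(B+H)^{-1}=H^{-1}-H^{-1}PH^{-1}.$$
Expanding $\widehat A_N$ therefore gives the exact identity
$$\mathcal E=(M-KH^{-1})\,P\,(M-KH^{-1})^T-KH^{-1}K^T+\Gamma. \tag{3.1}$$
By (A3), we have $\frac13\min\{\nu,\beta\}I\preceq P\preceq\frac32\nu I$ and $\|KH^{-1}\|_2\le3$. Moreover, $0\preceq KH^{-1}K^T\preceq\frac92\nu I$ and $0\preceq\Gamma\preceq\nu I$. Hence
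$$\sigma_j(\mathcal E)\le\tfrac32\nu\big(\sigma_j(M)+3\big)^2+\tfrac92\nu.$$
The upper bounds follow, because $\sigma_j(M)\ge1$ and the first term in (3.1) has rank at most $k$.

For the lower bound, let $\Pi$ be the orthogonal projector onto $\operatorname{range}(K)^\perp$. Then (3.1) gives $\Pi\mathcal E\Pi\succeq\Pi MPM^T\Pi$.

From $\nu\Pi\Omega=-\Pi\Delta_1$ we get $\|\Pi\Omega\|_2\le1/2$. So all principal angles between the $k$-dimensional ranges of $\Omega$ and $K$ are at most $\pi/6$. The same is true of their orthogonal complements, which means that $\sigma_{\min}(\Pi\Omega_\perp)\ge\sqrt3/2$. If $\sigma_j(M)\ge2$, then (2.7) yields
$$\sigma_j(\Pi M)\ge\tfrac{\sqrt3}2\sigma_j(Z)-\tfrac12\ge\tfrac34\sigma_j(M)-\tfrac12\ge\tfrac12\sigma_j(M).$$
The lower bound on $P$ completes the proof. ∎

### 3.2. Finite precision error bounds

Define
$$\tau=\rho d/n.$$

**Theorem 3.2.** *Assume (A1) and (A2), and let $\beta=\lambda_{\min}(\Omega^TA\Omega)$. With probability at least $1-\delta$, we have $\beta\ge c_\delta\tau$, and the following bounds hold for every shift and all rounding errors that satisfy (A3):*
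$$\sigma_j(\mathcal E)\le C_\delta\,\nu\,\frac{nk}{(j+d)^2}\quad\text{for all }j,$$
$$\sigma_j(\mathcal E)\ge c_\delta\min\{\nu,\beta\}\,\frac{nk}{(j+d)^2}\quad\text{for all }j\text{ with }j+d\le c_\delta k.$$

For $\nu\le\beta$ and $1+d\le c_\delta k$, the spectral and Frobenius norms of $\mathcal E$ thus have orders $\nu nk/(1+d)^2$ and $\nu nk/(1+d)^{3/2}$. The spectrum enters these orders only through $d$.

*Proof.* Write $\Omega=GT^{-1}$ with $T=(G^TG)^{1/2}$. Then $\Omega_A^\dagger=G_A^\dagger T$ and $\beta\ge\lambda_{\min}(G^TAG)/\|T\|_2^2$.

The singular values of $T$ lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [6]. Since $n\ge4k$, they lie between $c_\delta\sqrt n$ and $C_\delta\sqrt n$ with probability at least $1-\delta/2$. For the finitely many small $n$, the lower bound holds because $T$ is almost surely invertible.

Theorem 2.3 now gives $\beta\ge c_\delta\tau$. It also gives (2.10) and (2.11) for $\Omega_A^\dagger$, with $\sqrt{nk}$ in place of $\sqrt k$. After decreasing the constant in the condition $j+d\le c_\delta k$, the lower bound is at least $2$. Apply Lemma 3.1, noting that $nk/(j+d)^2\ge1/9$ for $k<j\le2k$. ∎

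### 3.3. A rule for choosing the precision

To decide when $\mathcal E$ matters, we also need the size of $E$ from both sides. Let $\|\cdot\|_{(s)}$ denote the Schatten $s$-norm, so that $s=1,2,\infty$ give the trace, Frobenius and spectral norms.

**Corollary 3.3.** *Assume (A1)–(A3) and $1+d\le c_\delta k$. With probability at least $1-\delta$, for all $1\le s\le\infty$,*
$$c_\delta\min\Big\{\frac\nu\tau,\,1\Big\}\le\frac{\|\mathcal E\|_{(s)}}{\|E\|_{(s)}}\le C_\delta\,\frac\nu\tau.$$
*For the trace norm, the upper bound holds without the restriction on $d$.*

*Proof.* Put $\eta_s=nk(1+d)^{1/s-2}$. Each event below can be given failure probability $\delta/10$.

*Part 1. The finite precision error.* Theorem 3.2 gives $\|\mathcal E\|_{(s)}\le C_\delta\nu\eta_s$ for $s=1$ and $s=\infty$, and hence for all $s$ by interpolation. Taking $j=\lceil1+d\rceil$ in $\|\mathcal E\|_{(s)}\ge j^{1/s}\sigma_j(\mathcal E)$ gives $\|\mathcal E\|_{(s)}\ge c_\delta\min\{\nu,\tau\}\eta_s$.

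*Part 2. The exact error.* It remains to show that $c_\delta\tau\eta_s\le\|E\|_{(s)}\le C_\delta\tau\eta_s$. Note that $\tau\eta_s=\zeta(1+d)^{1/s-1}$.

Since $\Omega$ and $G$ have the same range, $E=E_k$ and $\xi_{k+1}=g_{k+1}^TEg_{k+1}$. Lemma 2.2, (2.2) and Markov's inequality give
$$\operatorname{tr}E\le C_\delta\zeta,\qquad\|E\|_2\le C_\delta\zeta/(1+d).$$
Interpolation gives the upper bound.

By Jensen's inequality, $\mathbb E(\operatorname{tr}E)^{-q}\le\mathbb E\,\xi_{k+1}^{-q}$. Hence $\operatorname{tr}E\ge c_\delta\zeta$, which settles $s=1$ for every $d$.

Next, $\mathbb E\operatorname{tr}E_{k+J}=\mathbb E\,\xi_{k+J+1}$. Take $J=\lceil K(1+d)\rceil$ with $K=K(\delta)$ large. The restriction on $d$ ensures that $J\le k$, and part 3 of Lemma 2.2 gives $\operatorname{tr}E_{k+J}\le\frac12\operatorname{tr}E$.

The matrix $E-E_{k+J}$ has rank at most $J$ and lies between $0$ and $E$. So the $J$ largest eigenvalues of $E$ sum to at least $\frac12\operatorname{tr}E$. Hölder's inequality now gives $\|E\|_{(s)}\ge c_\delta\zeta J^{1/s-1}$. ∎

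Under these assumptions, the exact error dominates if and only if $\nu\ll\tau$. For the shift $\nu=2u_p\|Y\|_F$, this reads $u_p\ll\tau/\|Y\|_F$. Replacing $\|Y\|_F$ by its root mean square $\sqrt{k/n}\,\|A\|_F$ gives the practical form
$$u_p\ll\frac{\rho d}{\sqrt{nk}\,\|A\|_F}. \tag{3.2}$$

The threshold is essentially a mean of the discarded eigenvalues, each capped at $\rho$:
$$\frac1{4n}\sum_{i>k}\min\{\lambda_i,\rho\}\le\tau\le\frac2n\sum_{i>k}\min\{\lambda_i,\rho\}.$$
To see this, let $w=\sum_{i>k}p_i=\sum_{i\le k}(1-p_i)$. Then $d\le2w$. Also $d\ge w/2$, because either $p_i\ge1/2$ for all $i\le k$ or $p_i<1/2$ for all $i>k$. Finally, $\rho p_i$ lies between $\frac12\min\{\lambda_i,\rho\}$ and $\min\{\lambda_i,\rho\}$.

## 4. Examples

The examples are analytical. We fix $\delta$ and write $\asymp$ for equality up to factors depending only on $\delta$.

### 4.1. A spectral gap

Let $A=\operatorname{diag}(I_r,\varepsilon I_{n-r})$ with $n\ge8r$. As $\varepsilon\to0$, equation (1.3) gives
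$$d\to\frac{k(r-k)}r\quad(k\le r),\qquad d\to\frac{(k-r)(n-k)}{n-r}\quad(k>r).$$
Let $\varepsilon$ be small and $1+|k-r|\le c_\delta r$. Then $1+d\asymp1+|k-r|$, and $\beta\ge\varepsilon$. For $\nu\le\varepsilon$, Theorem 3.2 gives
$$\|\mathcal E\|_2\asymp\frac{\nu\,nr}{(1+|k-r|)^2}.$$
This is a peak of the kind reported in [4]. It is symmetric about the gap up to constants, although $\kappa_2(A_k)$ equals $1$ on one side and $1/\varepsilon$ on the other.

The threshold is $\tau\asymp(r-k)^2/(nr)$ for $k<r$, and $\tau\asymp\varepsilon$ for $k\ge r$. It therefore collapses between $k=r-1$ and $k=r$, while (1.2) is the same at both ranks.

### 4.2. Geometric decay

Let $\lambda_i=e^{-i/L}$ with $1\le L\le c_\delta k$. Then $\rho\asymp\lambda_k$, $d\asymp L$ and $\|A\|_F\asymp\sqrt L\,\lambda_1$. For $\nu\le\tau$ we obtain $\|\mathcal E\|_2\asymp\nu nk/L^2$. The rule (3.2) becomes
$$u_p\ll\sqrt{L/k}\;n^{-1/2}\lambda_k/\lambda_1.$$
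For this family, the heuristic (1.2) is thus correct up to the factor $\sqrt{L/k}$.

### 4.3. Width and frequency of the peaks

For an arbitrary spectrum, regard $k$ in (1.3) as a real variable. Differentiation gives
$$(\log\rho)'=-\frac1d,\qquad d'=\frac1d\sum_ip_i(1-p_i)(1-2p_i)\in[-1,1].$$
So $d$ changes by at most one from each rank to the next. The factor $(1+d)^{-2}$ therefore keeps its order over about $1+d$ consecutive ranks.

Integrating over $[k-1,k]$ and summing gives, for integers $1\le a<b<\operatorname{rank}A$,
$$\sum_{k=a+1}^b\frac1{1+d_k}\le\log\frac{\rho_a}{\rho_b}.$$
Hence at most $2\log(\rho_a/\rho_b)$ ranks in this range can have $d_k\le1$.

## 5. Conclusions

A spectral gap at the target rank is exactly the worst case for the weighted pseudoinverse of an invariant sketch. For other spectra, the amplification of the shift and the rounding errors is determined by the local count $d$. This accounts for the peaks seen in [4], and gives a threshold for the precision that is sharp up to constants.

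The two-sided bounds require $d$ to be at most a constant fraction of $k$, and the shift to cover the rounding errors. We have not optimised the constants or run numerical experiments. The proofs rely on rotation invariance, so sparse and structured sketches remain open.

## Appendix A. Proof of Lemma 2.2

We use convexity to replace the spectrum by a simpler one, and then insert a trial vector in a minimisation problem. The trial vector in Section A.2 is the one used in [10]. Sending leading eigenvalues to infinity follows [8, 23].

Take $A$ diagonal with $\rho=1$, and put $m=\lfloor d\rfloor$. Delete the zero eigenvalues and the corresponding rows of the sketch. This changes neither $d$ nor $\xi_\ell$, so we may assume that $A$ is positive definite. If $\ell>n$, then $\xi_\ell=0$ and part 3 is trivial. For $\ell\le n$, besides (2.8), we have
$$1/\xi_\ell=\min\{z^TA^{-1}z:\ G^{(\ell)T}z=e_\ell\}. \tag{A.1}$$

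We use one fact about majorisation [14]. Let $x$ and $y=(1,\dots,1,\theta,0,\dots,0)$ lie in $[0,1]^s$, with $\sum y_i\le\sum x_i$. After entries of $x$ are decreased until the sums agree, $x$ is a convex combination of permutations of $y$. Hence
$$\Psi(x)\le\Psi(y) \tag{A.2}$$
for every symmetric, convex, nonincreasing function $\Psi$.

### A.1. Negative moments

By (2.8), $\xi_\ell$ is concave and nondecreasing in the eigenvalues. Thus $\mathbb E\,\xi_\ell^{-q}$ is a symmetric, convex, nonincreasing function of them.

Let $r$ be the number of eigenvalues that are at least $1/2$. Put $N=k+\max\{m,1\}$. Then $N\le n$, because $d\le\sum_i(1-p_i)=n-k$. From $\min\{2\lambda_i,1\}\ge p_i+p_i(1-p_i)$ we get
$$\sum_{i>r}2\lambda_i\ge k+d-r.$$
We modify the spectrum as follows.

- If $r\ge N$, set all but the first $N$ eigenvalues to zero.
- If $r<N$, keep the first $r$ eigenvalues. Replace the others by $N-r$ entries equal to $1/2$, followed by zeros. When $d<1$, use $d/2$ for the last nonzero entry instead.

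By monotonicity in the first case and (A.2) in the second, $\mathbb E\,\xi_\ell^{-q}$ does not decrease.

Let $D$ be the inverse of the resulting nonzero $N\times N$ block. For $i\le r$ we have $1/\lambda_i\le9p_i(1-p_i)$. Also $k-r\le\sum_{i>r}p_i\le3d/2$. Therefore
$$\operatorname{tr}D\le14\max\{d,1/d\},\qquad\|D\|_2\le2\max\{1,1/d\}.$$

Let $X$ consist of the first $N$ rows of $G^{(\ell)}$, where $\ell\in\{k,k+1\}$. In (A.1) for the modified spectrum, take $z=X(X^TX)^{-1}e_\ell$. Its direction $u$ is uniform on the sphere and independent of its length. By (2.4), $\|z\|_2^2\sim1/\chi^2_{N-\ell+1}$, and $N-\ell+1\ge(1+d)/3=4q$.

With $q'=\max\{q,1\}$, (2.2) gives
$$[u^TDu]_q\le\frac{[g^TDg]_{q'}}{[\chi^2_N]_{q'}}\le\frac{C(1+d)^2}{kd}.$$
By (2.1), $[\|z\|_2^2]_q\le C/(1+d)$. Multiplying the two bounds gives $[1/\xi_\ell]_q\le C(1+d)/(kd)$, which is part 1.

### A.2. Positive moments

By (A.1), $1/\xi_\ell$ is concave and nondecreasing in the reciprocals $1/\lambda_i$, including at the value zero. Thus every positive moment of $\xi_\ell$ is a symmetric, convex, nonincreasing function of these reciprocals.

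Now let $r$ be the number of eigenvalues greater than $2$, and put $h=k-m$. From $\min\{2/\lambda_i,1\}\ge1-p_i^2$ and $\sum_ip_i^2=k-d$ we get
$$\sum_{i\le r}2/\lambda_i\ge r-k+d\ge r-h.$$
Send the first $h$ eigenvalues to infinity and, if $r>h$, set the next $r-h$ equal to $2$. By monotonicity if $r\le h$, and by (A.2) otherwise, no positive moment of $\xi_\ell$ decreases.

Let $D$ be the diagonal matrix of the remaining finite eigenvalues. For $i>r$ we have $\lambda_i\le9p_i(1-p_i)$. Also $r-k\le\sum_{i\le r}(1-p_i)\le3d/2$. Therefore
$$\operatorname{tr}D\le14d,\qquad\|D\|_2\le\min\{2,14d\}.$$

For $\ell>h$, let $X$ and $a$ be the first $h$ rows of $G^{(\ell-1)}$ and $g_\ell$, respectively. Take $y=X^\dagger a$ in (2.8). The first $h$ entries of the residual then vanish, so the resulting bound is uniform in the eigenvalues sent to infinity. Given $y$, the other entries are independent centred normal variables with variance $1+\|y\|_2^2$. By (2.4), $\|y\|_2^2\sim\chi_h^2/\chi^2_{\ell-h}$. The moments of $\xi_\ell$ are therefore bounded by those of
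$$\big(1+\chi^2_h/\chi^2_{\ell-h}\big)\,g^TDg, \tag{A.3}$$
where the three random ingredients are independent.

If $\ell=k+1$, or if $\ell=k$ and $d\ge1$, then $\ell-h\ge(1+d)/3=4q$. So (2.1) and (2.2) give
$$[\xi_\ell]_q\le Cd\Big(1+\frac k{1+d}\Big)\le\frac{Ckd}{1+d},$$
which is part 2. For $\ell=k+J+1$ with $2\le J\le k$, the mean of (A.3) is at most
$$14d\Big(1+\frac k{J-1}\Big)\le\frac{42kd}J,$$
which is part 3. ∎
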